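# A Short Proof That Diffusion Models Are Statistically Optimal on Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Cai (2026) study a kernel-based diffusion sampler for subgaussian data on a union of $M$ subspaces of dimension at most $k$ in $\mathbb R^d$. They state an $L^2$ bound for its score estimator and a 1-Wasserstein sampling rate of $\widetilde O(n^{-1/(k\vee2)})$. We give a short, self-contained proof of both bounds for their estimator. It rests on one variance computation, one identity for the effect of regularization, and one telescoping sum. It needs no subspace recovery and imports no score estimation or Wasserstein stability theorem. The prefactors improve from $dM^3$ to $dM$ and from $dM^{3/2}$ to $\sqrt{dM}$.

The sampling theorem needs one correction. With the printed horizon $T=\log n$, rare trajectories escape, and we show that the error can diverge. The claimed rate holds after any one of three changes: clipping the output, halving the horizon, or removing the regularization.

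## 1 Introduction

A diffusion model estimates the scores of noisy versions of the data law and uses them to drive a reverse-time SDE. Its statistical analysis has two tasks: to bound the error of the scores, and to bound the effect of that error on the output.

Wu and Cai (2026) address both for data on a union of subspaces, with no regularity assumption on the density. They recover the subspaces, split the score into component scores and mixture weights, and bound the error of each piece. The argument uses six lemmas and two claims. It also imports four results of Cai and Li (2025) and a Wasserstein stability inequality of Oko et al. (2023). This leads us to ask: *how much of this machinery does the rate require?*

**Leveraging the empirical score.** Without its regularizers, their estimator is the score of the Gaussian-smoothed empirical measure, whichever subspaces are used. The regularizers act only on two events, and the probabilities of these events are easy to bound under that same measure. We therefore compare the estimator with the empirical score, and never estimate a weight or a component score.

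### 1.1 Main contributions

We prove the score bound (Theorem 1) and the corrected sampling bound (Theorem 2) from two elementary lemmas. The sampling bound does not use the score bound. Beyond elementary probability, the only tools are Kantorovich duality, time reversal of Brownian motion, and Girsanov's theorem.

The proof also gives more than was claimed. It improves the dependence on $d$ and $M$, and it drops the assumptions on the masses and intersections of the subspaces. Proposition 1 shows that the sampling theorem is false exactly as printed, so some correction is unavoidable.

### 1.2 Related works

**Statistical theory for diffusion models.** The model, the estimator and the rates are due to Wu and Cai (2026), and we know of no other analysis of their estimator. It builds on the kernel estimators of Wibisono et al. (2024), Zhang et al. (2024) and Cai and Li (2025), and on the normal–tangent decomposition of Chen et al. (2023). Our Lemma 1 uses the kernel envelope and truncation set of Wu and Cai in the variance computation of Goldfeld et al. (2020). Inequality (16) goes back to Jiang and Zhang (2009).

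**Adaptation to low-dimensional structures.** Tang and Yang (2024) and Azangulov et al. (2024) treat smooth densities on manifolds. De Bortoli (2022) and Chakraborty et al. (2026) compare a sampler with the empirical reverse process, as we do; see also Lyu et al. (2025). There the empirical score is used exactly or fitted very accurately, and the rate comes from the convergence of empirical measures (Dudley, 1969; Weed and Bach, 2019). The regularizers of Wu and Cai can act with constant probability at the smallest noise level, so their estimator calls for a comparison at each scale.

**From score error to Wasserstein error.** The idea of weighting dyadic noise levels by the distance left to travel is due to Oko et al. (2023). We implement it by telescoping a test function, which removes the need for interpolating processes and couplings. Stéphanovitch et al. (2025) give another route under regularity of the score. Zhou (2026) shows that Euler discretization can make Wasserstein errors diverge despite small score error. Our counterexample has a different cause and occurs in continuous time.

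### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\log_+=0\vee\log$, and $\mathbb E[U;F]=\mathbb E[U\mathbf 1_F]$. The density of $\mathcal N(0,tI)$, in the dimension of its argument, is $\varphi_t$. The maps $\mathsf{proj}_V$ and $\mathsf{clip}_r$ are the projections onto a subspace $V$ and onto the centered ball of radius $r$. The Hellinger distance is given by $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. By Kantorovich duality, $W_1(\mu,\nu)$ is the supremum of $\int f\,\mathrm d(\mu-\nu)$ over 1-Lipschitz $f$ with $f(0)=0$.

The estimator uses $N\ge3$ of the $n$ i.i.d. samples. **The symbol $\lesssim$ hides logarithms:** $a\lesssim b$ means $a\le C(\log N)^Cb$. Here $C$ depends only on $k$, on the constants $C_R$ and $c_0$ below, and, in the sampling bound, on $\sigma$.

## 2 Problem formulation

### 2.1 Preliminaries

**Forward process.** Let $X^{(1)},\dots,X^{(N)}$ be samples from the target $p^\star$. Define

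$$p_t=p^\star*\varphi_t,\qquad s_t^\star=\nabla\log p_t,\qquad \widehat p_t=\frac1N\sum_{j=1}^N\varphi_t(\cdot-X^{(j)}),\qquad \widetilde s_t=\nabla\log\widehat p_t .$$

We call $\widetilde s_t$ the empirical score. If $Z=X+\sqrt t\,\xi$, with $\xi$ standard Gaussian and independent of $X$, then differentiating the density $p_Z$ gives Tweedie's formula

$$\nabla\log p_Z(Z)=-\mathbb E[\xi\mid Z]/\sqrt t. \tag{1}$$

**Sampling procedure.** Let $h(u)=e^{2u}-1$. Wu and Cai use the following reverse Ornstein–Uhlenbeck sampler.

> **Algorithm 1.** Given $0<\tau<T$ and a score estimator $\widehat s$, draw $\widehat Y_0\sim\mathcal N(0,I_d)$, solve
> $$\mathrm d\widehat Y_u=\big(\widehat Y_u+2e^{T-u}\,\widehat s_{h(T-u)}(e^{T-u}\widehat Y_u)\big)\,\mathrm du+\sqrt2\,\mathrm dB_u ,$$
> and return $\widehat Y_{T-\tau}$.

Put $t_0=h(\tau)$, $\bar t=h(T)$ and $Z_{h(u)}=e^u\widehat Y_{T-u}$. Since $h'(u)=2e^{2u}$, the algorithm becomes

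$$Z_t=Z_{\bar t}+\int_t^{\bar t}b_u(Z_u)\,\mathrm du+\overline B_{\bar t-t},\qquad t_0\le t\le\bar t, \tag{2}$$

with $b=\widehat s$ and $Z_{\bar t}\sim\gamma:=\mathcal N(0,(\bar t+1)I_d)$. Here $\overline B$ is a Brownian motion independent of $Z_{\bar t}$. The output is $e^{-\tau}Z_{t_0}$.

**Reverse process.** We use two classical facts.

- *Time reversal* (Anderson, 1982; Haussmann and Pardoux, 1986). Brownian motion started from the empirical measure solves (2) with $b=\widetilde s$ and $Z_{\bar t}\sim\widehat p_{\bar t}$.
- *Girsanov's theorem* (Karatzas and Shreve, 1991, §§3.5 and 5.3). For a measurable drift of at most linear growth, (2) has a weak solution that is unique in law. Let $P$ and $P'$ be the laws of $(Z_u)_{t\le u\le\bar t}$ for two such drifts $b,b'$ and initial laws $\mu,\mu'$ with finite second moments. Then

$$\mathsf{KL}(P\,\|\,P')=\mathsf{KL}(\mu\,\|\,\mu')+\frac12\int_t^{\bar t}\mathbb E_P\|b_u(Z_u)-b'_u(Z_u)\|^2\,\mathrm du. \tag{3}$$

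### 2.2 Assumptions

**Assumption 1 (Union of subspaces).** The target $p^\star$ is a mixture of $M$ probability measures. The $i$-th is carried by a linear subspace $V_i\subseteq\mathbb R^d$ of dimension at most $k$, where $k\ge1$.

**Assumption 2 (Subgaussian components).** If $X$ is drawn from the $i$-th component, then $\mathbb E\exp((\theta^\top X)^2/\sigma^2)\le2$ for every unit vector $\theta\in V_i$.

Wu and Cai also require $p^\star(V_i\cap V_j)=0$ and $p^\star(V_i)\ge1/(c_pM)$. We use neither condition. Assumption 2 is preserved when $\sigma$ increases, so we take $\sigma\ge1$. This affects only constants independent of $N,d,M$ and $t$.

## 3 Main results

### 3.1 Algorithm

**Score estimator.** A *fit* consists of any number of subspaces $\widehat V_i$, of dimensions $k_i\le k$, and a partition of $\{1,\dots,N\}$ into nonempty classes $\mathcal C_i$ such that $X^{(j)}\in\widehat V_i$ for $j\in\mathcal C_i$. It may depend measurably on all the samples. Let the columns of $A_i$ be an orthonormal basis of $\widehat V_i$, and set

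$$\widehat q_t(i,x)=\frac1N\sum_{j\in\mathcal C_i}\varphi_t(x-X^{(j)}),\qquad \widehat g_t(i,y)=\frac1{|\mathcal C_i|}\sum_{j\in\mathcal C_i}\varphi_t(y-A_i^\top X^{(j)}).$$

The regularizers are a density threshold, a clipping radius and a tube radius:

$$\eta_t(i)=\frac{\log N}{N(2\pi t)^{k_i/2}},\qquad R=\sqrt{\frac{2\log N}t},\qquad R_t(i)=C_R\sqrt{td\log_+(Ndt^{k_i/2})}.$$

Here $C_R\ge3$ is any constant, and $\log_+$ keeps the radius defined for all $t>0$. With $y=A_i^\top x$, the estimator of Wu and Cai is

$$\widehat s_t(i,x)=-\frac{x-A_iy}t+A_i\,\mathsf{clip}_R\Big(\nabla\log\widehat g_t(i,y)\,\mathbf 1\{\widehat g_t(i,y)\ge\eta_t(i)\}\Big),$$

$$\widehat s_t(x)=\sum_i\frac{\widehat q_t(i,x)}{\widehat p_t(x)}\,\mathbf 1\{\|x-A_iA_i^\top x\|\le R_t(i)\}\;\widehat s_t(i,x). \tag{4}$$

The weights in (4) sum to at most one, so

$$\|\widehat s_t(x)\|\le\frac{\|x\|\wedge\max_iR_t(i)}t+R. \tag{5}$$

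In particular, $\|\widehat s_t\|_\infty\lesssim\sqrt{d/t}$ when $d\le2N$ and $t\le N^{c_0}$ for a constant $c_0$.

**Subspace recovery.** On the event of exact recovery, the estimator of Wu and Cai is (4) with the true subspaces as the fit. Their assumptions alone do not guarantee this event, because a direction of $V_i$ may carry arbitrarily little mass. Our results hold for every fit. One may run any clustering method that returns subspaces of dimension at most $k$, and give each uncovered sample its own line.

### 3.2 Theoretical guarantees

**Theorem 1.** *Under Assumptions 1 and 2, for every fit and every $0<t\le N^{c_0}$, the estimator (4) satisfies*

$$\mathbb E\int\|\widehat s_t-s_t^\star\|^2\,p_t\ \lesssim\ \frac{dM}N\Big(\frac1t+\frac{\sigma^{k\vee2}}{t^{(k\vee2)/2+1}}\Big).$$

This is Theorem 1 of Wu and Cai with $M$ in place of $M^3$. The proof is in Appendix A.1.

**Theorem 2.** *Under Assumptions 1 and 2, let $n\ge d\vee8$, $n/2\le N\le n$ and $\tau=n^{-2/k}$. Take any fit, and run Algorithm 1 in any of the following ways:*

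*(a) with the estimator (4) and $T=\log n$, applying $\mathsf{clip}_{\log n}$ to the output;*

*(b) with the estimator (4) and $T=\frac12\log n$;*

*(c) with $T=\log n$ and the estimator (4) without its regularizers, which is $\widetilde s$.*

*Then the law $\widehat\nu$ of the output, given the samples, satisfies*

$$\mathbb E\,W_1(p^\star,\widehat\nu)\ \lesssim\ \sqrt{dM}\;n^{-1/(k\vee2)}.$$

The proof is in Appendix A.2. Theorem 2 of Wu and Cai asserts this rate, with prefactor $dM^{3/2}$ and for large $n$, for the estimator (4) with $T=\log n$ and no output clipping. Each of (a)–(c) changes one of these three choices. The next result, proved in Appendix A.3, shows that they cannot all be kept.

**Proposition 1.** *Let $d=k=M=1$, let $p^\star$ be uniform on $[-1,1]$, and use the true subspace $\mathbb R$ as the fit. Run Algorithm 1 with the estimator (4), $n/2\le N\le n$, $T=\log n$ and $\tau=n^{-2}$. There is a universal $c>0$ such that $W_1(p^\star,\widehat\nu)\ge c\log n$ for all large $n$ and all samples in $[-1,1]$.*

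We add three comments.

- *Source of the discrepancy.* The stability inequality that Wu and Cai import comes from a setting in which outputs outside a fixed box are reset to zero (Oko et al., 2023, Section 5). Algorithm 1 has no such step, and case (a) restores one. The proof of Wu and Cai specifies only $T\asymp\log n$, which case (b) satisfies.
- *Sample size.* Their choice $N=n-C_{\mathsf{sc}}M^2k\log n$ is covered for large $n$. In case (a) the condition $n\ge d$ can be dropped, since $W_1\le\log n+\mathbb E_{p^\star}\|X\|$ already gives the bound when $d>n$.
- *Ambient dimension.* Wu and Cai suggest that their linear factor $d$ is an artifact of the proof. Theorem 2 confirms this.

## 4 Analysis

This section states the two lemmas and outlines their use. Complete proofs are in the appendices. Set

$$\rho_t=(\sigma+2\sqrt t)\sqrt{2k\log N},\qquad D_t=(\rho_t/\sqrt t)^k\ \lesssim\ 1+\sigma^kt^{-k/2}.$$

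Roughly, $D_t$ counts the cells of side $\sqrt t$ that the data occupy in one subspace. It decreases in $t$. Since $\rho_t\ge1\vee\sqrt t$,

$$(2\rho_t)^m(2\pi t)^{-m/2}\le D_t\quad\text{and}\quad t^{-m/2}\le D_t\qquad(0\le m\le k). \tag{6}$$

The first lemma compares $\widehat p_t$ with $p_t$. It involves the true subspaces, through

$$\kappa_t(x)=\max_i\varphi_t(x-\mathsf{proj}_{V_i}x),\qquad S_t=\{x:\ \|\mathsf{proj}_{V_i}x\|\le\rho_t\text{ for all }i\}.$$

**Lemma 1 (Smoothed empirical measure).** *For all $t>0$, $x\in\mathbb R^d$ and $y\in\bigcup_iV_i$, we have $\varphi_t(x-y)\le\kappa_t(x)$. Moreover,*

$$\int_{S_t}\kappa_t\le MD_t,\qquad \int_{S_t^c}p_t\le\frac{4M}{N^2},\qquad \mathbb E\,\mathsf H^2(p_t,\widehat p_t)\le\frac{9MD_t}N.$$

The second lemma bounds the effect of all three regularizers at once.

**Lemma 2 (Cost of regularization).** *For every fit and every $t>0$,*

$$\mathbb E\int\|\widehat s_t-\widetilde s_t\|^2\,\widehat p_t\ \lesssim\ \frac{D_t}{Nt}.$$

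**Proof sketch of Theorem 1.** By Lemma 1, $\widehat p_t\ge p_t/4$ outside an event of probability $\lesssim MD_t/N$. Where this inequality holds, Lemma 2 controls $\widehat s_t-\widetilde s_t$. The remaining term is a variance, because $\widehat p_t(\widetilde s_t-s_t^\star)$ is an average of centered i.i.d. vectors.

**Proof sketch of Theorem 2.** By the two lemmas and Girsanov's theorem, the true path and the sampler's path, observed down to time $t$, are at Hellinger distance $\lesssim\sqrt{MD_t/n}$. A Lipschitz function of the output is the sum of its increments over dyadic times. The increment at time $t$ has size $\lesssim\sqrt{dt}$ and depends only on the path down to $t$. Summing $\sqrt{dt}\sqrt{MD_t/n}$ over these times gives the rate.

## 5 Discussion

The subspaces enter the proof only through volume bounds, which is why the estimator does not have to find them. The proof also shows that the rate comes from staying close to the empirical score. The rate is therefore not, by itself, evidence that the sampler avoids memorization.

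Like Wu and Cai, we treat the continuous-time sampler and leave discretization open. We have not optimized the logarithmic factors, and we do not claim that the prefactor $\sqrt{dM}$ is sharp.

## References

- Anderson, B. D. O. (1982). Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12.
- Azangulov, I., Rousseau, J., and Deligiannidis, G. (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
- Cai, C. and Li, G. (2025). Minimax optimality of the probability flow ODE for diffusion models. Preprint.
- Chakraborty, S., Berthet, Q., and Bartlett, P. L. (2026). Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
- Chen, M., Huang, K., Zhao, T., and Wang, M. (2023). Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*.
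- De Bortoli, V. (2022). Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory* 66. arXiv:1905.13576.
- Haussmann, U. G. and Pardoux, E. (1986). Time reversal of diffusions. *Ann. Probab.* 14.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.
- Lyu, Y., Nguyen, T. M., Qian, Y., and Tong, X. T. (2025). Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508.
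- Oko, K., Akiyama, S., and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*. arXiv:2303.01861.
- Stéphanovitch, A., Aamari, E., and Levrard, C. (2025). Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.
- Tang, R. and Yang, Y. (2024). Adaptivity of diffusion models to manifold structures. *AISTATS*.
- Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.
- Wibisono, A., Wu, Y., and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.
- Wu, J. and Cai, C. (2026). Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. *ICML*. arXiv:2605.30153.
- Zhang, K., Yin, C. H., Liang, F., and Liu, J. (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. arXiv:2402.15602.
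- Zhou, Y. (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## A Proof of theorems

Lemmas 3 and 4, used below, are standard tail and Hellinger inequalities. They are stated and proved in Appendix C.

### A.1 Proof of Theorem 1

Let $Z=X+\sqrt t\,\xi\sim p_t$ be independent of the samples, and put $m(x)=\mathbb E[\|\xi\|^2\mid Z=x]$. By (1) and Jensen's inequality, $t\|s_t^\star\|^2\le m$ and $\mathbb Ee^{m(Z)/(4d)}\le2$. Define the event

$$F=\{Z\notin S_t\}\cup\{m(Z)>4d\log N\}\cup\{\widehat p_t(Z)<p_t(Z)/4\}.$$

Where $\widehat p_t<p_t/4$, we have $p_t\le4(\sqrt{p_t}-\sqrt{\widehat p_t})^2$. Lemmas 1 and 3 therefore give $\mathbb P(F)\lesssim MD_t/N$.

**Error outside $F$.** For fixed $x$,

$$\widehat p_t(x)\big(\widetilde s_t(x)-s_t^\star(x)\big)=\frac1N\sum_{j=1}^N\varphi_t(x-X^{(j)})\Big(\frac{X^{(j)}-x}t-s_t^\star(x)\Big).$$

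The summands are i.i.d. with mean $\nabla p_t-p_ts_t^\star=0$. Bounding one factor $\varphi_t$ by $\kappa_t(x)$ and using (1), the second moment of the average is at most

$$\frac{\kappa_t(x)p_t(x)}{Nt}\,\mathbb E\big[\|\xi-\mathbb E[\xi\mid Z]\|^2\mid Z=x\big]\le\frac{\kappa_t(x)p_t(x)m(x)}{Nt}.$$

Outside $F$ we have $p_t\le4\widehat p_t$. Hence, by Lemmas 1 and 2,

$$\mathbb E\big[\|\widehat s_t(Z)-s_t^\star(Z)\|^2;F^c\big]\le8\,\mathbb E\int\|\widehat s_t-\widetilde s_t\|^2\,\widehat p_t+32\int_{S_t}\frac{\kappa_t\cdot4d\log N}{Nt}\lesssim\frac{dMD_t}{Nt}.$$

**Error on $F$.** Lemma 3 gives

$$\mathbb E[\|s_t^\star(Z)\|^2;F]\le\mathbb E[m(Z);F]/t\lesssim dMD_t/(Nt).$$

If $d\le N$, the same bound holds for $\widehat s_t$, since $\|\widehat s_t\|_\infty^2\lesssim d/t$. If $d>N$, use (5) in the form $\|\widehat s_t(Z)\|\le\|X\|/t+\|\xi\|/\sqrt t+R$. By Lemma 3, the last two terms contribute $\lesssim dMD_t/(Nt)$ on $F$. The first contributes $\lesssim\sigma^2/t^2\le d\sigma^2/(Nt^2)$.

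The total error is thus $\lesssim\frac{dM}{Nt}(D_t+\sigma^2/t)$. Finally, $D_t+\sigma^2/t\lesssim1+(\sigma^2/t)^{(k\vee2)/2}$. ∎

### A.2 Proof of Theorem 2

Given the samples, consider three laws for the path $(Z_t)_{t_0\le t\le\bar t}$:

- $P$ is Brownian motion started at time $0$ from $p^\star$;
- $\widehat P$ is Brownian motion started at time $0$ from the empirical measure;
- $Q$ is the sampler (2).

Let $\mathsf H_t$ be the Hellinger distance between laws of $(Z_u)_{t\le u\le\bar t}$. Put $t_j=2^jt_0$, and let $L$ be the first index with $t_L\ge1$. Since $2\tau\le t_0\le7\tau$, we have

$$L\lesssim1,\qquad t_L\le7\le n-1\le\bar t\le N^4 .$$

**Step 1: Hellinger distances.** Let $t\in[t_0,7]$. The laws $P$ and $\widehat P$ have the same transitions after time $t$, so $\mathsf H_t(P,\widehat P)=\mathsf H(p_t,\widehat p_t)$. By time reversal, (3) and Lemma 4,

$$\mathsf H_t^2(\widehat P,Q)\le\mathsf{KL}(\widehat p_{\bar t}\,\|\,\gamma)+\frac12\int_t^{\bar t}\!\!\int\|\widehat s_u-\widetilde s_u\|^2\,\widehat p_u\,\mathrm du. \tag{7}$$

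With $\delta=1/(\bar t+1)\le1/n$,

$$\mathsf{KL}\big(\mathcal N(y,\bar tI_d)\,\|\,\gamma\big)=\tfrac12\big(\delta\|y\|^2-d\delta-d\log(1-\delta)\big)\le\tfrac12\big(\delta\|y\|^2+d\delta^2\big).$$

By convexity and $d\le n$, the first term of (7) has expectation $\lesssim1/n$. The second vanishes in case (c). In the other cases, Lemma 2 bounds its expectation by $\lesssim(D_t/N)\log(\bar t/t)$. With Lemma 1, the triangle inequality and $D_t\lesssim t^{-k/2}$, we obtain

$$\mathbb E\,\mathsf H_t^2(\widehat P,Q)\lesssim t^{-k/2}/n,\qquad \mathbb E\,\mathsf H_t^2(P,Q)\lesssim Mt^{-k/2}/n. \tag{8}$$

**Step 2: Telescoping.** Let $\pi(z)=\mathsf{clip}_{\log n}(e^{-\tau}z)$ in case (a), and $\pi(z)=e^{-\tau}z$ otherwise. This map is 1-Lipschitz, and $\widehat\nu$ is the law of $\pi(Z_{t_0})$ under $Q$. Let $\nu$ be its law under $P$. Coupling $X\sim p^\star$ with $X+\sqrt{t_0}\,\xi$, and using $(r-\log n)_+\le e^r/n$, gives

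$$W_1(p^\star,\nu)\le\sqrt{dt_0}+\tau\,\mathbb E\|X\|+\mathbb E(\|X\|-\log n)_+\lesssim\sqrt d\,n^{-1/k}. \tag{9}$$

For a 1-Lipschitz $f$ with $f(0)=0$, put $g=f\circ\pi$ and write

$$g(Z_{t_0})=\sum_{j<L}\big(g(Z_{t_j})-g(Z_{t_{j+1}})\big)+g(Z_{t_L}).$$

The $j$-th term, for $0\le j\le L$, depends only on $(Z_u)_{u\ge t_j}$. Its absolute value is at most $a_j$, where

$$a_j=\|Z_{t_j}-Z_{t_{j+1}}\|\quad(j<L),\qquad a_L=\|\pi(Z_{t_L})\|.$$

Apply Lemma 4 to each term and take the supremum over $f$:

$$W_1(\nu,\widehat\nu)\le\sum_{j=0}^L\mathsf H_{t_j}(P,Q)\Big(\sqrt{\mathbb E_Pa_j^2}+\sqrt{\mathbb E_Qa_j^2}\Big). \tag{10}$$

Step 3 shows that

$$\mathbb E_Pa_j^2+\mathbb E\,\mathbb E_Qa_j^2\lesssim dt_j\qquad(0\le j\le L). \tag{11}$$

By Cauchy–Schwarz over the samples, (8), (10) and (11) give

$$\mathbb E\,W_1(\nu,\widehat\nu)\lesssim\sqrt{\frac{dM}n}\,\sum_{j=0}^Lt_j^{1/2-k/4}\lesssim\sqrt{dM}\;n^{-1/(k\vee2)},$$

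because $n^{-2/k}\le t_j\le7$. Together with (9), this is the theorem.

**Step 3: The moments (11).** Under $P$ the increments are Brownian and $\mathbb E_Pa_L^2\le\mathbb E\|X\|^2+7d$. It remains to treat $Q$.

*Case (a).* For $j<L$, use (2) and $\|\widehat s_u\|_\infty\lesssim\sqrt{d/u}$. For $j=L$, use $a_L\le\log n$.

*Case (b).* The terms $j<L$ are as in case (a). Now $\bar t+1=n$. By (2), $Z_{t_L}$ is the sum of a centered Gaussian vector with covariance at most $2nI_d$ and a drift term of norm at most a deterministic $\beta\lesssim\sqrt{dn}$. Put $K=16dn+6\beta^2$ and $U=\|Z_{t_L}\|^2/K$. Lemma 3 gives $\mathbb E_Qe^U\le\sqrt2\,e^{1/3}\le2$. Splitting at $U=2\log n$ and applying Lemmas 3 and 4,

$$\mathbb E_QU\le2\,\mathbb E_{\widehat P}U+4\log n\cdot\mathsf H_{t_L}^2(\widehat P,Q)+2/n.$$

Multiply by $K$, average over the samples, and use (8). This gives $\mathbb E\,\mathbb E_Qa_L^2\lesssim d+K/n\lesssim d$.

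*Case (c).* Given $Z_{\bar t}$, the laws $Q$ and $\widehat P$ coincide. So under $Q$,

$$Z_t=X^{(J)}+(t/\bar t)\,(Z_{\bar t}-X^{(J)})+B^\circ_t,$$

where $J$ is a random index and $B^\circ$ is a Brownian bridge on $[0,\bar t]$. We have $\mathbb E_Q\|Z_{\bar t}\|^2\le2d\bar t$. Lemma 3 and Jensen's inequality give $\mathbb E\max_j\|X^{(j)}\|^2\le k\sigma^2\log(2N)$. These two bounds yield (11). ∎

### A.3 Proof of Proposition 1

Put $a=\sqrt{2\log(N/\log N)}$. The samples lie in $[-1,1]$, so

$$x>1+a\sqrt t\quad\Longrightarrow\quad\widehat g_t(1,x)<(2\pi t)^{-1/2}e^{-a^2/2}=\eta_t(1)\quad\Longrightarrow\quad\widehat s_t(x)=0. \tag{12}$$

In (2) we have $\bar t=n^2-1$ and $Z_{\bar t}\sim\mathcal N(0,n^2)$. Consider the independent events

$$E_1=\{Z_{\bar t}\ge1+an+n/a\},\qquad E_2=\{\overline B_v>-n/a-av/(2n)\text{ for all }v\ge0\}.$$

Since $(a+1/a+1/n)^2=a^2+O(1)$, the Gaussian tail lower bound gives, for a universal $c_1>0$,

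$$\mathbb P(E_1)\ge c_1e^{-a^2/2}/a=c_1\log N/(aN).$$

For $\alpha,\beta>0$, Brownian motion hits the line $-\alpha-\beta v$ with probability $e^{-2\alpha\beta}$. Hence $\mathbb P(E_2)=1-e^{-1}$.

On $E_1\cap E_2$, for all $0\le v\le\bar t$,

$$Z_{\bar t}+\overline B_v>1+a\Big(n-\frac v{2n}\Big)\ge1+a\sqrt{\bar t-v}. \tag{13}$$

By (12), $Z_{\bar t-v}=Z_{\bar t}+\overline B_v$ until the path first meets the curve $1+a\sqrt{\bar t-v}$. By (13), it never meets that curve, and it ends at $Z_{t_0}\ge an/2$. Therefore

$$W_1(p^\star,\widehat\nu)\ge\int|x|\,\widehat\nu(\mathrm dx)-1\ge e^{-\tau}\cdot\frac{an}2\cdot(1-e^{-1})\frac{c_1\log N}{aN}-1\ge c\log n$$

for large $n$. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

For $y\in V_i$ we have $\|x-y\|\ge\|x-\mathsf{proj}_{V_i}x\|$, which gives the envelope bound. Bound the maximum in $\kappa_t$ by a sum, and integrate the $i$-th term first over $V_i^\perp$. By (6),

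$$\int_{S_t}\kappa_t\le\sum_{i=1}^M(2\rho_t)^{\dim V_i}(2\pi t)^{-\dim V_i/2}\le MD_t.$$

Inequality (17) and a union bound give $\int_{S_t^c}p_t\le4M/N^2$.

Next, $\mathbb E\widehat p_t=p_t$ and $\mathsf{Var}\,\widehat p_t\le\kappa_tp_t/N$. Bound $(\sqrt{\widehat p_t}-\sqrt{p_t})^2$ by $(\widehat p_t-p_t)^2/p_t$ on $S_t$, and by $\widehat p_t+p_t$ elsewhere. This gives

$$\mathbb E\,\mathsf H^2(p_t,\widehat p_t)\le\frac{MD_t}N+\frac{8M}{N^2}\le\frac{9MD_t}N.\qquad∎$$

### B.2 Proof of Lemma 2

Fix the samples. Draw $J$ uniformly from $\{1,\dots,N\}$ and an independent $\xi\sim\mathcal N(0,I_d)$. Let $I$ be the class of $J$, and put $Z=X^{(J)}+\sqrt t\,\xi$ and $\Pi=A_IA_I^\top$. The pair $(I,Z)$ has density $\widehat q_t(i,x)$. Thus $Z\sim\widehat p_t$, and the ratio $\widehat q_t(i,Z)/\widehat p_t(Z)$ in (4) equals $\mathbb P(I=i\mid Z)$.

Given $I$, the vector $A_I^\top Z$ has density $\widehat g_t(I,\cdot)$, and the normal part $Z-\Pi Z$ is an independent Gaussian. Applying (1) conditionally on $I$ gives

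$$v:=-\frac{Z-\Pi Z}t+A_I\nabla\log\widehat g_t(I,A_I^\top Z)=-\frac{\mathbb E[\xi\mid I,Z]}{\sqrt t}. \tag{14}$$

Applying (1) once more gives

$$\widetilde s_t(Z)=\mathbb E[v\mid Z]. \tag{15}$$

**The clip never acts.** Fix $i$ and $y$, and let $u_j=A_i^\top X^{(j)}-y$ for $j\in\mathcal C_i$. Then $t\nabla\log\widehat g_t(i,y)=\sum_j\omega_ju_j$, with probability weights $\omega_j\propto e^{-\|u_j\|^2/(2t)}$. By Jensen's inequality,

$$\exp\Big(\frac t2\|\nabla\log\widehat g_t(i,y)\|^2\Big)\le\sum_j\omega_je^{\|u_j\|^2/(2t)}=\frac1{(2\pi t)^{k_i/2}\,\widehat g_t(i,y)}. \tag{16}$$

If $\widehat g_t(i,y)\ge\eta_t(i)$, the right side is at most $N$, so $\|\nabla\log\widehat g_t(i,y)\|\le R$.

**An identity for the error.** The other two regularizers act on the $(I,Z)$-measurable events

$$F_1=\{\|Z-\Pi Z\|>R_t(I)\},\qquad F_2=\{\widehat g_t(I,A_I^\top Z)<\eta_t(I)\}\setminus F_1.$$

The estimator deletes $v$ on $F_1$ and deletes $\Pi v$ on $F_2$. That is, $\widehat s_t(Z)=\mathbb E[v-v\mathbf 1_{F_1}-\Pi v\,\mathbf 1_{F_2}\mid Z]$. By (14) and (15),

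$$\sqrt t\,\big(\widehat s_t(Z)-\widetilde s_t(Z)\big)=\mathbb E\big[\xi\mathbf 1_{F_1}+\Pi\xi\,\mathbf 1_{F_2}\mid Z\big].$$

From now on we also average over the samples, so that $X^{(J)}\sim p^\star$. By Jensen's inequality,

$$t\,\mathbb E\int\|\widehat s_t-\widetilde s_t\|^2\,\widehat p_t\le\mathbb E[\|\xi\|^2;F_1]+\mathbb E[\|\Pi\xi\|^2;F_2].$$

**The tube.** Since $\|Z-\Pi Z\|\le\sqrt t\,\|\xi\|$ and $C_R^2\ge8$, the event $F_1$ forces $\|\xi\|^2/(4d)>2\log_+(Ndt^{k_I/2})$. Apply Lemma 3 given the samples and $I$, and then (6):

$$\mathbb E[\|\xi\|^2;F_1]\le\mathbb E\,\frac{8d}{Ndt^{k_I/2}}\le\frac{8D_t}N.$$

**The threshold.** Within the ball of radius $\rho_t$, the density $\widehat g_t(i,\cdot)$ gives mass at most $\eta_t(i)(2\rho_t)^{k_i}$ to the set where it is below $\eta_t(i)$. By (6) and (17),

$$\mathbb P(F_2)\le\frac{D_t\log N}N+\frac4{N^2}.$$

Lemma 3 with $U=\|\Pi\xi\|^2/(4k)$ now gives $\mathbb E[\|\Pi\xi\|^2;F_2]\lesssim D_t/N$. ∎

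## C Auxiliary lemmas

**Lemma 3 (Tails).** *Let $U\ge0$ satisfy $\mathbb Ee^U\le2$. For every $u\ge0$ and every event $F$,*

$$\mathbb P(U>u)\le2e^{-u},\qquad \mathbb E[U;U>2u]\le2e^{-u},\qquad \mathbb E[U;F]\le2\,\mathbb P(F)\log N+2/N.$$

*The hypothesis holds for $U=\|X\|^2/(k\sigma^2)$ with $X\sim p^\star$. It holds, with $\sqrt2$ in place of $2$, for $U=\|\xi\|^2/(4m)$ with $\xi$ standard Gaussian of dimension at most $m$. Consequently, if $\xi\sim\mathcal N(0,I_d)$ and $\Pi$ is an orthogonal projection of rank at most $k$ that is independent of $\xi$, then*

$$\mathbb P\big(\|\Pi(X+\sqrt t\,\xi)\|>\rho_t\big)\le4/N^2. \tag{17}$$

*Proof.* The first bound is Markov's inequality. The second follows from $U\le e^{U/2}\le e^{U-u}$ on $\{U>2u\}$. The third follows by splitting at $U=2\log N$.

For $X$, condition on its component. Take orthonormal coordinates $x_1,\dots,x_k$ in that subspace, padded with zeros if necessary. By convexity, $e^{\|X\|^2/(k\sigma^2)}\le\frac1k\sum_le^{x_l^2/\sigma^2}$, which has mean at most $2$. For $\xi$, the exponential moment is at most $(1-\frac1{2m})^{-m/2}\le\sqrt2$.

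Inequality (17) follows from the first bound with $u=2\log N$, applied to $X$ and to $\Pi\xi$. ∎

**Lemma 4 (Hellinger distance).** *Let $P,Q$ be probability measures and $\mathsf H=\mathsf H(P,Q)$. Then $\mathsf H^2\le\mathsf{KL}(P\,\|\,Q)$, and for square-integrable $f$,*

$$|\mathbb E_Pf-\mathbb E_Qf|\le\mathsf H\,\Big(\sqrt{\mathbb E_Pf^2}+\sqrt{\mathbb E_Qf^2}\Big).$$

*If $0\le f\le b$, then also $\mathbb E_Qf\le2\,\mathbb E_Pf+2b\,\mathsf H^2$.*

*Proof.* Let $p,q$ be densities with respect to a common measure. The first claim follows by integrating $p\log(p/q)\ge2(p-\sqrt{pq})$. The second is Cauchy–Schwarz applied to $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. The third follows from $q\le2p+2(\sqrt p-\sqrt q)^2$. ∎
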